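# Optimal Principal Component Shrinkage for $L_1$-Penalized Estimation with High-Dimensional Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elastic net, the pcLasso and the SPPCSO of Hu and Yang combine an $L_1$ penalty with shrinkage along principal components, and all of them shrink the leading components least. We determine which shrinkage is best once the $L_1$ penalty is present. In the proportional regime we derive the exact limiting law of the estimator for every continuous spectral penalty. The design has any bounded spectrum and a prescribed alignment with the signal, and its eigenvectors are otherwise uniformly distributed. Every positive penalty outside an explicit finite-dimensional family is strictly dominated by a member of it, and the SPPCSO penalty is outside it under mild conditions. Without alignment, ridge shrinkage is optimal on its own, yet no elastic net with both weights positive minimizes the estimation error. For $p>n$ we find the sharp limit on the false positive rate at full power. Whatever the alignment, no shrinkage factor that increases with the eigenvalue improves on the Lasso. A hinge penalty on the leading components is optimal, and for Gaussian designs it passes below the Su–Bogdan–Candès boundary for the Lasso.

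## 1 Introduction

Consider the linear model
$$y=X\beta^*+\varepsilon,$$
where $X$ is an $n\times p$ design matrix, $\beta^*$ is sparse and $\varepsilon\sim N(0,\sigma^2I)$.

The classical remedy for multicollinearity multiplies each principal component of the least squares estimator by a *shrinkage factor* $s(d)$, where $d$ is the corresponding eigenvalue of $X^TX$. Ridge regression (Hoerl and Kennard 1970) and the estimator of Liu (1993) are of this kind.

To select variables as well, such shrinkage is combined with the Lasso (Tibshirani 1996). Zou and Hastie (2005) used ridge shrinkage and obtained the elastic net (Enet). Tay et al. (2018) introduced the general class of principal component penalties and studied one member, the pcLasso. Hu and Yang (2026) proposed the Single-Parametric Principal Component Selection Operator (SPPCSO). They motivate it by comparing shrinkage factors: theirs compresses components with small eigenvalues strongly and retains those with large eigenvalues.

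That comparison is made without the $L_1$ term. We ask which shrinkage factor is best with it.

Without an $L_1$ term, spectral shrinkage rules have been optimized or compared by Wu and Xu (2020), Lecoiu et al. (2026) and Kim et al. (2026). With it, Hebiri and van de Geer (2011) and Tay et al. (2018) give upper bounds on the error, which do not identify an optimum. Exact limits are known for Gaussian designs (Bayati and Montanari 2012) and for rotationally invariant designs (Gerbelot et al. 2020; Li and Sur 2023). Celentano and Montanari (2022) and Tan et al. (2026) study the best achievable error over classes of convex penalties. These exact results concern separable or symmetric penalties, which do not involve the eigenvectors of $X^TX$. They also take the signal to be independent of the eigenvectors, apart from a few aligned directions that Li and Sur treat separately.

This study allows any continuous spectral penalty, with alignment across the whole spectrum. Theorem 1 gives the limiting law, and Theorem 2 gives the form of an optimal penalty. Corollary 1 and Theorem 3 show that the SPPCSO and Enet penalties can be strictly improved. Theorem 4 solves the selection problem at full power, where the best shrinkage factor is *decreasing* in the eigenvalue.

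The proof of Theorem 1 adapts known tools. It uses the iteration of Ma and Ping (2017) and Rangan et al. (2019), the conditioning method of Bolthausen (2014) and Takeuchi (2020), and the passage from iterates to minimizer of Bayati and Montanari (2012).

Section 2 defines the estimators and their scalar equations. Section 3 states and proves the main results. Section 4 gives numerical examples, and Section 5 concludes.

## 2 Method

### 2.1 Principal component selection operators

Write $G=X^TX=U\,\mathrm{diag}(d_1,\dots,d_p)\,U^T$, scaled so that $d_i\in[0,d_+]$. A *weight* is a continuous function $k:[0,d_+]\to[0,\infty)$. For $\lambda>0$, let
$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\tfrac12\|y-X\beta\|_2^2+\tfrac12\beta^Tk(G)\beta+\lambda\|\beta\|_1\Big\}.\tag{1}$$
Put $f(d)=d+k(d)$. The shrinkage factor is $s(d)=d/f(d)$, with $s(0)=0$.

**Table 1.** Weights and shrinkage factors ($0<h_0,\theta<1$ and $k_0,x,d_->0$)

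| Method | $k(d)$ | $s(d)$ for $d>0$ |
|---|---|---|
| Lasso | $0$ | $1$ |
| Enet | $k_0$ | $d/(d+k_0)$ |
| Liu | $(1-h_0)d/(d+h_0)$ | $(d+h_0)/(d+1)$ |
| SPPCSO, $d<1$ | $1/\theta-d$ | $\theta d$ |
| SPPCSO, $d\ge1$ | $(1-\theta)d/(d-1+\theta)$ | $(d-1+\theta)/d$ |
| Hinge | $x(d-d_-)_+$ | $d/\{d+x(d-d_-)_+\}$ |

Hu and Yang apply their weight to the Gram matrix of the columns chosen by a pilot Lasso. We study the weight itself and apply it to all columns of $X$.

Let $S$ be the support of $\beta^*$. The true positive rate (TPR) and false positive rate (FPR) are the fractions of $S$ and of $S^c$ on which $\hat\beta_j\neq0$. The symbol $\Rightarrow$ denotes convergence of the empirical law of coordinates in Wasserstein-2 distance, in probability, as $p\to\infty$. We assume throughout:

- **(C1)** The vectors $\beta^*,d,a\in\mathbb R^p$ are deterministic, with $\|a\|_2=\|\beta^*\|_2$. The matrix $U$ is uniform among orthogonal matrices satisfying $U^T\beta^*=a$. The noise is independent of $X$, and $\sigma>0$.
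- **(C2)** $\beta^*\Rightarrow B$ and $(d,a)\Rightarrow(D,A)$, where $EB^2=1$ and $ED>0$. Also $|S|/p\to\pi=\Pr(B\ne0)\in(0,1)$.
- **(C3)** $E[A^2\mid D]=\omega(D)$ for a continuous positive function $\omega$ on $[0,d_+]$.

The *alignment profile* $\omega$ describes how the signal is spread over the components. An increasing $\omega$ represents the situation that motivates the pcLasso and the SPPCSO. A right-rotationally invariant design, such as one with i.i.d. Gaussian entries, gives $\omega\equiv1$ after conditioning on $(d,a)$.

Inside expectations, functions of $d$ are evaluated at $D$. We write $E_\omega[\,\cdot\,]=E[\omega(D)\,\cdot\,]$, which defines a probability measure because $E\omega=1$.

### 2.2 Scalar equations

Fix a weight and two numbers $\gamma,\tau>0$. Define
$$w=\frac f{f+\gamma},\qquad \alpha=Ew,\qquad \phi=\frac{1-w}{1-\alpha},\qquad \Gamma=E(\phi-1)^2 .$$
Let $R=B+\tau Z$, where $Z\sim N(0,1)$ is independent of $B$, and define $\zeta$ by $\Pr(|R|>\zeta)=\alpha$. With $\eta_\zeta(r)=\mathrm{sgn}(r)(|r|-\zeta)_+$ and $q(r)=\eta_\zeta(r)/\alpha-r$, put
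$$T=\eta_\zeta(R),\quad Q=q(R),\quad \kappa=E[BT],\quad c=E[BQ]=\frac\kappa\alpha-1,\quad v=EQ^2-c^2>0 .$$
The map $b\mapsto E[T\mid B=b]$ is odd with slope in $(0,1)$, so $0<\kappa<1$. Direct computation, with $Ew^2<Ew$, gives
$$E\phi=1,\qquad Eq'(R)=0,\qquad Eq'(R)^2=\frac{1-\alpha}\alpha,\qquad \Gamma\,\frac{1-\alpha}{\alpha}<1.\tag{2}$$
Next let
$$h(d)=\phi(d)(c+d/M)-1-c,$$
where $M$ is the unique number for which $E_\omega h=0$. Explicitly,
$$M=\frac{E_\omega[\phi D]}J,\qquad J=(1-\kappa)E_\omega\phi+\kappa\frac{E_\omega w}\alpha\in[\min\omega,\max\omega].\tag{3}$$
Finally, set
$$V=\Gamma v+E_\omega h^2+\frac{\sigma^2E[\phi^2D]}{M^2},\qquad m=\frac{M(1-\alpha)}{\alpha\gamma}.\tag{4}$$
The equations for $(\gamma,\tau)$ are
$$V=\tau^2,\qquad M\zeta=\lambda.\tag{5}$$

Below, $C$ denotes a positive constant that may change from line to line, and $\Phi$ is the standard normal distribution function.

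**Proposition 1.** *For every weight and all $\lambda,\sigma>0$, the system (5) has a solution.*

**Proof of Proposition 1.** By (3), $M$ is within constant factors of $E[\phi D]$. The Cauchy–Schwarz inequality then gives
$$V\ge\sigma^2/C\qquad\text{for all }\gamma,\tau.\tag{6}$$
The Gaussian Poincaré inequality, applied given $B$, yields $EQ^2\le\tau^2(1-\alpha)/\alpha+\alpha^{-2}$. Hence, by (2) and (6), $V>\tau^2$ for small $\tau$ and $V<\tau^2$ for large $\tau$, uniformly for $\gamma$ in a compact subset of $(0,\infty)$.

Call $(\gamma,\tau)$ a *root* if $V=\tau^2$. Since $\zeta\ge\tau\Phi^{-1}(1-\alpha/2)$, every root satisfies
$$M\zeta\ge\sigma E[\phi^2D]^{1/2}\,\Phi^{-1}(1-\alpha/2).$$
The right side tends to infinity as $\gamma\to\infty$.

We claim that $M\zeta<\lambda$ at all roots with small $\gamma$. Otherwise take roots with $\gamma\to0$ and $M\zeta\ge\lambda$. Then $\alpha\to\alpha_0=\Pr(f>0)>0$, and $e=(1-\alpha)M\le C\gamma$.

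Markov's inequality and (6) give $\zeta/\tau\le C$. By (6), the density of $R/\tau$ is bounded below on $[-C,C]$, so $\zeta\le C(1-\alpha)\tau$. Thus $\lambda\le Ce\tau$, which forces $\tau\to\infty$ and $1/e=O(\tau)$. Because $\phi\le1/(1-\alpha)$, the last two terms of $V$ are $O(1/e)=o(\tau^2)$. Therefore
$$\liminf\frac{\alpha}{1-\alpha}\,\frac{EQ^2}{\tau^2}\ge1.$$
If $\alpha_0=1$, this contradicts $|\alpha Q|\le(1-\alpha)|R|+\zeta$. If $\alpha_0<1$, then $Q/\tau$ converges in $L^2$ to an odd nonlinear function of $Z$ whose derivative has mean square $(1-\alpha_0)/\alpha_0$. The Poincaré inequality is strict for such a function, which is again a contradiction.

We can therefore choose a rectangle $[\gamma_1,\gamma_2]\times[\tau_1,\tau_2]$ on which $V-\tau^2$ is positive at the bottom and negative at the top, and on which $M\zeta-\lambda$ is negative at roots on the left side and positive at roots on the right side. By compactness, for large $C$ the function
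$$M\zeta-\lambda+C(2\gamma-\gamma_1-\gamma_2)\,|V-\tau^2|$$
is negative on the whole left side and positive on the whole right side. The Poincaré–Miranda theorem, used similarly by Tan et al. (2026), gives a common zero of this function and $V-\tau^2$. ∎

## 3 Error analysis and optimal variable selection

### 3.1 The limiting law

Fix a solution of (5). Let $r^0=\beta^*+z^0$ with an independent $z^0\sim N(0,\tau^2I)$, and define
$$r^{i+1}=(\phi(G)-I)\,q(r^i)+\phi(G)X^Ty/M.\tag{7}$$

**Lemma 1.** *For every $i$, $(\beta^*,r^i)\Rightarrow(B,R)$. Moreover, $\|r^{i+1}-r^i\|_2^2/p$ converges in probability to a constant $\Delta_i$, and $\Delta_i\to0$.*

**Proof of Lemma 1.** Write $X^T\varepsilon=\sigma U(\sqrt d\,\xi)$, where $\xi\sim N(0,I_p)$ is independent of $U$ and products are coordinatewise. Put $z^i=r^i-\beta^*$ and $u^i=q(r^i)-c\beta^*$. Then (7) reads
$$\tilde u^i=U^Tu^i,\qquad \tilde z^{i+1}=(\phi(d)-1)\tilde u^i+h(d)a+\frac{\sigma}{M}\phi(d)\sqrt d\,\xi,\qquad z^{i+1}=U\tilde z^{i+1}.$$
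We prove by induction that
$$(\beta^*,z^0,\dots,z^i)\Rightarrow(B,Z_0,\dots,Z_i),$$
$$(d,a,\xi,\tilde u^0,\dots,\tilde u^{i-1})\Rightarrow(D,A,\Xi,\tilde U_0,\dots,\tilde U_{i-1}).$$
Here $(Z_j)$ is centered Gaussian, independent of $B$, with variances $\tau^2$. Likewise $(\tilde U_j)$ is centered Gaussian, independent of $(D,A,\Xi)$, with variances $v$.

Record the relations $x=U\tilde x$ as they arise, starting with $\beta^*=Ua$. Given $\xi$, $z^0$ and the recorded relations, $U$ is a uniform isometry between the orthogonal complements of the recorded vectors. So the image of a new vector is the known image of its projection on the recorded vectors, plus a uniformly oriented residual. The residual is within $o_P(\sqrt p)$ of a fresh Gaussian vector with i.i.d. coordinates.

If a residual has limiting mean square zero, replace the new vector by its limiting linear combination of recorded vectors and record nothing. All maps are Lipschitz, so this changes each later iterate by $o_P(\sqrt p)$. It also keeps the limiting Gram matrix of the recorded vectors invertible, so the projection coefficients converge.

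It remains to identify the projections. The limit $q(B+Z_i)-cB$ of $u^i$ has second moment $v$. It is orthogonal to $B$ by the definition of $c$, and to each $Z_j$ by Stein's identity and (2). Hence $\tilde U_i$ is a combination of earlier $\tilde U_j$ and a fresh Gaussian variable.

The limit of $\tilde z^{i+1}$ has second moment $V=\tau^2$. It is orthogonal to $A$ because $E_\omega h=0$, and to each $\tilde U_j$ because $E\phi=1$. Hence $Z_{i+1}$ is a combination of earlier $Z_j$ and a fresh Gaussian variable. This completes the induction.

For $i\ge1$ we now have
$$\Delta_i=\Gamma\,E\{q(B+Z_i)-q(B+Z_{i-1})\}^2\le\Gamma\,Eq'(R)^2\,\Delta_{i-1}.$$
The inequality follows from the Hermite expansion given $B$, since $1-x^j\le j(1-x)$ on $[-1,1]$. By (2), $\Delta_i$ decreases geometrically. ∎

**Lemma 2.** *Let $f_0>0$ and $0<b_0<\Pr(f>f_0)$. Let $\Pi$ project on the eigenvectors with $f(d_i)>f_0$. There is a constant $C$ such that, with probability tending to one, $\|x\|_2\le C\|\Pi x\|_2$ for all $x$ with at most $b_0p$ nonzero coordinates.*

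**Proof of Lemma 2.** Fix $b_1\in(b_0,\Pr(f>f_0))$. For large $p$, the range of $\Pi$ contains a uniformly distributed subspace of $(\beta^*)^\perp$ of dimension $\lceil b_1p\rceil$. Let $\Pi'$ project on it. For a fixed unit vector $u\perp\beta^*$, the beta distribution of $\|\Pi'u\|_2^2$ gives $\Pr(\|\Pi'u\|_2\le2\iota)\le C^p\iota^{b_1p}$ for $0<\iota<1/2$.

Let $x_\perp$ be the projection of a sparse $x$ on $(\beta^*)^\perp$. It lies in one of at most $2^p$ subspaces of dimension at most $b_0p$. The unit sphere of each has an $\iota$-net of size at most $(3/\iota)^{b_0p}$. For small fixed $\iota$, a union bound gives
$$\iota\|x_\perp\|_2\le\|\Pi'x_\perp\|_2\le\|\Pi x\|_2$$
for all sparse $x$, with probability tending to one.

Finally, $\liminf\|\Pi\beta^*\|_2^2/p\ge\Pr_\omega(f>f_0)>0$. Since $x-x_\perp$ is a multiple of $\beta^*$, this gives $\|x-x_\perp\|_2\le C(\|\Pi x\|_2+\|x_\perp\|_2)$. ∎

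**Theorem 1.** *The solution of (5) is unique, and any minimizer in (1) satisfies $(\beta^*,\hat\beta)\Rightarrow(B,mT)$. In probability,*
$$\frac{\|\hat\beta-\beta^*\|_2^2}p\to E(mT-B)^2,\qquad \mathrm{TPR}\to\Pr(|R|>\zeta\mid B\neq0),\qquad \mathrm{FPR}\to2\Phi(-\zeta/\tau).$$

**Proof of Theorem 1.** Put $\beta^i=m\eta_\zeta(r^i)$ and $g^i=(r^i-\eta_\zeta(r^i))/\zeta\in\partial\|\beta^i\|_1$. Multiplying (7) by $M\phi(G)^{-1}$ and using (5) gives
$$f(G)\beta^i+\lambda g^i-X^Ty=e^i,\qquad e^i=M\phi(G)^{-1}(r^i-r^{i+1}).$$
The KKT condition for (1) is $f(G)\hat\beta+\lambda\hat g=X^Ty$ with $\hat g\in\partial\|\hat\beta\|_1$. For $x=\beta^i-\hat\beta$ we obtain
$$f(G)x+\lambda(g^i-\hat g)=e^i.\tag{8}$$

Since $\alpha<\Pr(f>0)$, we can choose $f_0,\iota,b_0>0$ with
$$\Pr(|R|>(1-\iota)\zeta)+\iota<b_0<\Pr(f>f_0).$$
Let $N=\{j:|r_j^i|\le(1-\iota)\zeta\}$. Each product $x_j(g^i_j-\hat g_j)$ is nonnegative, and it is at least $\iota|x_j|$ on $N$. So (8) yields
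$$f_0\|\Pi x\|_2^2+\lambda\iota\|x_N\|_1\le\|x\|_2\|e^i\|_2 .$$
Keep the coordinates of $x$ outside $N$ and its $\lfloor\iota p\rfloor$ largest coordinates in $N$. With probability tending to one, Lemma 2 applies to this part. The remainder has norm at most $\|x_N\|_1/\sqrt{\iota p}$. Hence
$$\|x\|_2\le C(\|x\|_2\|e^i\|_2)^{1/2}+C\|x\|_2\|e^i\|_2/\sqrt p,$$
where $C$ does not depend on $i$. For large $i$, Lemma 1 lets us absorb the last term, giving $\|x\|_2\le C\|e^i\|_2$.

Set $\hat r=\hat\beta/m+\zeta\hat g$, so that $\hat\beta=m\eta_\zeta(\hat r)$. By (8), $\|\hat r-r^i\|_2\le C\|e^i\|_2$. Letting $p\to\infty$ and then $i\to\infty$ gives $(\beta^*,\hat r)\Rightarrow(B,R)$. All the stated limits follow, because $\Pr(|R|=\zeta)=0$ and $|S|/p\to\Pr(B\ne0)$.

For uniqueness, the limiting model size determines $\alpha$ and hence $\gamma$. The limiting FPR determines $t=\zeta/\tau$. Then $\alpha=\Pr(|B/\tau+Z|>t)$ determines $\tau$, since this probability is strictly decreasing in $\tau$. ∎

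From now on, TPR, FPR and estimation error refer to these limits.

### 3.2 The optimal shrinkage

**Theorem 2.** *Let $k$ be a weight with $0<k<K$, and take $\gamma,c,v,M$ at the solution of (5). Put*
$$H(d)=v+\omega(d)(c+d/M)^2+\sigma^2d/M^2.$$
*There are real numbers $\nu_0,\nu_1$ such that, with $L(d)=\nu_0+\nu_1\omega(d)(c+d/M)$ and $H/0=\infty$,*
$$k^*(d)=\min\Big\{K,\ \Big(\frac{H(d)}{L(d)_+}-d-\gamma\Big)_+\Big\}\tag{9}$$
*is a weight with the following property. Either $k=k^*$ on the support of $D$, or both of the following hold.*

*(a) At some noise level $\sigma^*>\sigma$, the pair $(k^*,\lambda)$ has the same limiting law, TPR and FPR as $(k,\lambda)$ has at $\sigma$.*

*(b) At noise level $\sigma$, some pair $(k^*,\lambda^*)$ has strictly larger TPR and strictly smaller FPR than $(k,\lambda)$.*

Noise can always be added to $y$. So by (a), the family (9) suffices for every criterion determined by the limiting law. When $\omega\equiv1$, it consists of clipped ratios of a quadratic to a linear function.

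**Proof of Theorem 2.** Keep $\gamma,\tau,\alpha,\zeta,c,v,M$ fixed. Consider the measurable functions $\psi$ satisfying
$$\frac{\gamma}{d+K+\gamma}\le(1-\alpha)\psi(d)\le\frac{\gamma}{d+\gamma},\qquad E\psi=1,\qquad E_\omega[\psi\,(c+D/M)]=1+c.$$
The function $\phi$ is one of them. Replacing $\phi$ by $\psi$ in (4) gives
$$V(\psi)=E[H\psi^2]-v-(1+c)^2 .$$
Since $H\ge v>0$, this functional has a unique minimizer $\psi^*$ in $L^2$.

The function $\phi$ lies uniformly inside the pointwise bounds. The minimum value, as a convex function of the right sides of the two linear constraints, is therefore finite in a relative neighborhood of the given values. A subgradient supplies Lagrange multipliers. Minimizing the Lagrangian pointwise shows that $(1-\alpha)\psi^*$ equals $\gamma L/H$ clipped to the bounds, for some $L$ of the stated form. That is,
$$(1-\alpha)\psi^*=\frac{\gamma}{d+k^*+\gamma},$$
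and $k^*$ is continuous. At $(\gamma,\tau)$, the linear constraints show that $k^*$ has the same $\alpha$ and $M$ as $k$, and hence the same $\zeta$ and $m$.

Suppose that $k\ne k^*$ somewhere on the support. Then $V(\psi^*)<\tau^2$. Raising $\sigma$ restores $V=\tau^2$, and Theorem 1 gives (a).

For (b), keep $\sigma$ and $\gamma$, and lower $\tau$. By (6), the equation $V=\tau^2$ for $k^*$ has a root $\tau'<\tau$. Let $\lambda^*$ be the value of $M\zeta$ there. The model size $\alpha=\Pr(|B/\tau+Z|>\zeta/\tau)$ is unchanged, so $\zeta/\tau$ has strictly increased and the FPR has strictly decreased. Since $\alpha=\pi\,\mathrm{TPR}+(1-\pi)\mathrm{FPR}$, the TPR has strictly increased. ∎

**Corollary 1.** *Suppose that $\omega\equiv1$ and the support of $D$ is infinite. Alternatively, suppose that $\omega$ is analytic on $[0,d_+]$ and the support has infinitely many points on each side of $1$. Then (a) and (b) hold for the SPPCSO weight, for all $\theta\in(0,1)$ and $\lambda,\sigma>0$.*

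**Proof of Corollary 1.** Otherwise $H=L\,(f+\gamma)$ on the support, since $0<k<K$ rules out clipping.

Under the second hypothesis, analytic continuation from $[0,1]$ gives $H=L\,(1/\theta+\gamma)$ everywhere. Then $d^2/(d-1+\theta)=1/\theta$ at infinitely many points, which is impossible.

Under the first hypothesis, $H$ is quadratic and $L$ is affine, so at most two support points lie in $[0,1]$. The remaining points give the polynomial identity
$$H(d)(d-1+\theta)=L(d)\{d^2+\gamma(d-1+\theta)\}.$$
The right side vanishes at a point of $(0,1-\theta)$, and the left side does not. ∎

We turn to the Enet. Without the $L_1$ term, the estimation error of a positive weight is $E[(k^2\omega+\sigma^2D)/(D+k)^2]$. It is minimized by $k=\sigma^2/\omega$, so ridge shrinkage is optimal when $\omega\equiv1$. We show that this fails for every $\lambda>0$.

**Lemma 3.** *For $m,\zeta,\tau>0$ let $\mathcal R(m,\zeta,\tau)=E(mT-B)^2$ and $\alpha=\Pr(|R|>\zeta)$. If $\partial_m\mathcal R=\partial_\zeta\mathcal R=0$, then $\partial_\tau\mathcal R>0$ and $\mathcal R>m\alpha\tau^2$.*

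**Proof of Lemma 3.** Put $F=B-mT$. The hypotheses say that $E[FT]=E[F\,\mathrm{sgn}\,T]=0$, so $E[FR;\,T\ne0]=0$. Hence
$$\tau\,\partial_\tau\mathcal R=-2mE[F(R-B);\,T\ne0]=2mE[F^2;\,T\ne0]>0 .$$
By Stein's identity,
$$\mathcal R=E[FB]=E[FR]-\tau E[FZ]=E[BR;\,|R|\le\zeta]+m\alpha\tau^2.$$
The last expectation is positive. Indeed, given $B=b\ne0$, the density of $R$ is larger at $r$ than at $-r$ whenever $br>0$. ∎

**Theorem 3.** *Suppose that $\omega\equiv1$ and the support of $D$ has at least three points. For every Enet with $k_0,\lambda>0$, some pair $(k,\lambda')$ has strictly smaller estimation error at the same noise level. In particular, an optimally tuned Enet with both weights positive is beaten by a nonconstant weight.*

**Proof of Theorem 3.** Suppose that an Enet minimizes the error over all pairs. Apply Theorem 2 with $K>k_0$.

*Case 1: $k^*\ne k_0$ somewhere on the support.* Put $\psi_x=\phi+x(\psi^*-\phi)$. By convexity, $V(\psi_{x_0})<\tau^2<V(\psi_{-x_0})$ for small $x_0>0$. Since $\omega\equiv1$, the number $M=E[\psi_xD]$ does not depend on $x$, $\zeta$ or $\tau$.

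Take any $(m',\zeta',\tau')$ near $(m,\zeta,\tau)$, with model size $\alpha'$. By continuity, some $|x|<x_0$ gives $V=\tau'^2$ at $(\psi_x,\zeta',\tau')$. Set
$$\gamma'=\frac{M(1-\alpha')}{\alpha'm'},\qquad k=\frac{\gamma'}{(1-\alpha')\psi_x}-d-\gamma',\qquad\lambda'=M\zeta'.$$
This $k$ is uniformly close to $k_0$, so it is a weight. By Theorem 1 its error is $\mathcal R(m',\zeta',\tau')$. Thus $(m,\zeta,\tau)$ is a local minimum of $\mathcal R$, contradicting Lemma 3.

*Case 2: $k^*=k_0$ on the support.* Put $\rho=k_0+\gamma$. The polynomials $H$ and $L\,(d+\rho)$ have degree at most two and agree at three points, so $H(-\rho)=0$.

For any Enet, let $P=D/(D+\rho)$ and $\chi=EP$. The definitions give
$$\chi=m\alpha,\qquad M=\frac{\rho\chi}{1-\chi},\qquad h=\Big(c-\frac\rho M\Big)(\phi-1),\qquad E[\phi^2D]=M-\rho\Gamma.$$
Therefore $V=\sigma^2/M+\Gamma H(-\rho)$. By Stein's identity,
$$v+(c-\rho/M)^2=E(Q-\rho B/M)^2=\mathcal R/\chi^2-\tau^2.$$
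So the equation $V=\tau^2$ is equivalent to
$$\mathcal R=\Theta:=\chi\tau^2+\ell\,\Big(\tau^2-\frac{\sigma^2}M\Big),\qquad \ell=\frac{\chi(1-\chi)E[P(1-P)]}{\mathrm{Var}\,P}>0.\tag{10}$$
Regard $\rho$, $M$ and $\ell$ as functions of $\chi=m\alpha$. Every nearby triple $(m,\zeta,\tau)$ satisfying (10) comes from an Enet: take $\gamma=\rho(1-\alpha)/(1-\chi)$, $k_0=\rho-\gamma$ and $\lambda=M\zeta$. At our minimizer, $\nabla\mathcal R$ and $\nabla\Theta$ are therefore linearly dependent.

From $d\chi/d\rho=-E[P(1-P)]/\rho$ we get
$$\frac{d}{d\chi}\frac1M=\frac1{\ell M},\qquad \partial_\chi\Theta=(1+\ell')\Big(\tau^2-\frac{\sigma^2}M\Big).\tag{11}$$
Since $H(-\rho)=0$, we have $\tau^2=\sigma^2/M$. Hence $\mathcal R=m\alpha\tau^2$ and $\nabla\Theta=(0,0,2\tau(\chi+\ell))$ in the coordinates $(m,\zeta,\tau)$. Linear dependence now gives $\partial_m\mathcal R=\partial_\zeta\mathcal R=0$, again contradicting Lemma 3. ∎

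### 3.3 Variable selection at full power

The following additional condition describes designs with $n/p\to\delta<1$.

- **(C4)** $\Pr(D>0)=\delta\in(\pi,1)$. The support of $D$ lies in $\{0\}\cup[d_-,d_+]$ with $d_->0$, and it has at least two positive points.

Call a weight *monotone* if $s$ is nondecreasing on the support of $D$. This covers the Lasso, Enet, Liu, pcLasso and SPPCSO weights.

Say that a class of weights *attains* $t\in(0,\infty]$ if there is a sequence $(k,\lambda,\sigma)$, with $k$ in the class, along which $\mathrm{TPR}\to1$ and $\mathrm{FPR}\to2\Phi(-t)$. A larger $t$ is better. The noise level may tend to zero along the sequence.

Let $\alpha_t=\pi+2(1-\pi)\Phi(-t)$ be the corresponding model size. When $t<\infty$ and $\alpha_t<\delta$, define $P_t=D/(D+\rho_t)$ by $EP_t=\alpha_t$, and put
$$b_t=t^2(E|B|)^2,\qquad e_t=\pi(1+t^2)+(1-\pi)E\eta_t(Z)^2-\alpha_t^2,$$
$$\Lambda_t=\frac{\mathrm{Var}\,P_t}{\alpha_t^2},\qquad \Lambda_t^{\rm mon}=\frac{\mathrm{Var}_\omega P_t}{(E_\omega P_t)^2},\qquad \Lambda^{\rm opt}=\frac{\Pr_\omega(D=0)}{\Pr_\omega(D>0)},$$
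$$\Psi^{\rm mon}(t)=\frac{\Lambda_t(e_t-b_t)+\Lambda_t^{\rm mon}b_t}{(1-\alpha_t)^2},\qquad \Psi^{\rm opt}(t)=\frac{\Lambda_t(e_t-b_t)+\Lambda^{\rm opt}b_t}{(1-\alpha_t)^2}.$$

**Theorem 4.** *Assume (C1)–(C4), and let $0<t<\infty$ satisfy $\alpha_t<\delta$.*

*(a) If the class of all weights attains $t$, then $\Psi^{\rm opt}(t)\le1$. If $\Psi^{\rm opt}(t)<1$, the hinge weights $x(d-d_-)_+$ attain $t$.*

*(b) If the monotone weights attain $t$, then $\Psi^{\rm mon}(t)\le1$. If $\Psi^{\rm mon}(t)<1$, the Lasso attains $t$.*

*(c) $\Psi^{\rm opt}(t)<\Psi^{\rm mon}(t)$, and no class attains $\infty$.*

Both functions are continuous and tend to infinity with $t$. So whenever monotone weights reach full power with model size below $\delta$, the hinge reaches it with an FPR strictly below the infimum over all monotone weights. This holds however strongly $\omega$ favors the leading components.

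**Proof of Theorem 4.**

*Step 1: common limits.* Along a sequence attaining $t$, we have $\zeta/\tau\to t$, and $\mathrm{TPR}\to1$ forces $\tau\to0$. Write
$$\alpha Q=(1-\alpha)B+\tau W,\qquad W=(T-B)/\tau-\alpha Z.$$
Then $\alpha^2v=\tau^2\{EW^2-(E[BW])^2\}$ and $E[BW]=(\kappa-1)/\tau$. Stein's identity gives $EW^2=E(T-B)^2/\tau^2-\alpha^2$.

The variable $(T-B)/\tau$ is bounded in absolute value by $|Z|+\zeta/\tau$. It tends to $Z-t\,\mathrm{sgn}B$ on $\{B\ne0\}$ and to $\eta_t(Z)$ on $\{B=0\}$. Hence, whenever $\tau\to0$ and $\zeta/\tau\to t$,
$$\alpha\to\alpha_t,\qquad c\to\frac{1-\alpha_t}{\alpha_t},\qquad \frac{(1-\kappa)^2}{\tau^2}\to b_t,\qquad\frac{\alpha^2v}{\tau^2}\to e_t-b_t.\tag{12}$$

Put $\rho=cM$, which is eventually positive. Since $E_\omega h^2\le\tau^2\to0$,
$$\phi-\frac{1+c}c\,\frac\rho{\rho+D}=\frac h{c+D/M}\to0\quad\text{in }L^2 .$$
Taking expectations gives $E[\rho/(\rho+D)]\to1-\alpha_t$, so $\rho\to\rho_t$ and $w\to P_t$ in $L^2$. Together with (12), this yields
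$$\frac{\Gamma v}{\tau^2}\to\frac{\Lambda_t(e_t-b_t)}{(1-\alpha_t)^2}.\tag{13}$$

*Step 2: necessity in (a).* The number $h(0)=c\phi(0)-1-c$ is affine in $\phi(0)\in[0,1/(1-\alpha)]$. Evaluating it at the endpoints gives
$$-h(0)\ge\min\Big\{\frac\kappa\alpha,\ \frac{1-\kappa}{1-\alpha}\Big\}.\tag{14}$$
By (12), the second term is eventually the smaller one. Since $E_\omega h=0$, the Cauchy–Schwarz inequality on $\{D>0\}$ gives
$$E_\omega h^2\ge\Lambda^{\rm opt}h(0)^2.\tag{15}$$
Inserting (12)–(15) into $\Gamma v+E_\omega h^2\le\tau^2$ gives $\Psi^{\rm opt}(t)\le1$.

*Step 3: necessity in (b).* By (3), $\phi d/M=Jws/E_\omega[ws]$. It follows that
$$h=\frac{1-\kappa}{1-\alpha}\Big(\frac w{E_\omega w}-1\Big)+J\Big(\frac{ws}{E_\omega[ws]}-\frac w{E_\omega w}\Big).\tag{16}$$
Indeed, $h$ minus the last term is affine in $w$, has $\omega$-mean zero, and has constant term $-(1-\kappa)/(1-\alpha)$.

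Both $s$ and $P_t$ are nondecreasing in $D$. Chebyshev's association inequality, for the law of $D$ weighted by $\omega w$, shows that the last term of (16) has nonnegative $\omega$-inner product with $P_t$. Thus
$$(E_\omega h^2\cdot\mathrm{Var}_\omega P_t)^{1/2}\ge E_\omega[hP_t]\ge\frac{1-\kappa}{1-\alpha}\,\frac{\mathrm{Cov}_\omega(w,P_t)}{E_\omega w}.$$
Since $w\to P_t$, we get $\liminf E_\omega h^2/\tau^2\ge\Lambda_t^{\rm mon}b_t/(1-\alpha_t)^2$. With (13), this gives $\Psi^{\rm mon}(t)\le1$.

*Step 4: sufficiency.* Let $\tau\to0$ and $\zeta=t\tau$. These determine $\alpha,\kappa,c,v$, and (12) holds. It suffices to find a weight and $\gamma$ with $Ew=\alpha$ and $\Gamma v+E_\omega h^2<\tau^2$. We can then choose $\sigma>0$ so that $V=\tau^2$, and set $\lambda=M\zeta$.

For the Lasso, choose $\gamma$ with $Ew=\alpha$. Then $w\to P_t$ and the last term of (16) vanishes. Hence $(\Gamma v+E_\omega h^2)/\tau^2\to\Psi^{\rm mon}(t)$, which completes (b).

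For the hinge, put $\vartheta=1+(1+\Lambda^{\rm opt})(1-\kappa)/c$, which tends to $1$ from above. On the support of $D$ define
$$w(0)=0,\qquad w(d)=1-\frac{\vartheta\rho}{\rho+d}\quad(d\ge d_-).$$
For small $\tau$ we can choose $\rho$ with $Ew=\alpha$, and then $\rho\to\rho_t$ and $w\to P_t$. Let
$$d_0=(\vartheta-1)\rho,\qquad x=\frac{d_0}{d_--d_0}>0,\qquad\gamma=(1+x)\vartheta\rho .$$
The hinge with slope $x$ has $f(0)=0$ and $f(d)=(1+x)(d-d_0)$ for $d\ge d_-$. So $f/(f+\gamma)=w$ on the support.

Substituting $M=\rho/c$ in the definition of $h$ gives
$$h(0)=-\frac{1-\kappa}{1-\alpha},\qquad h(d)=\Lambda^{\rm opt}\,\frac{1-\kappa}{1-\alpha}\quad(d\ge d_-).$$
This function has $\omega$-mean zero, so $\rho/c$ is the correct value of $M$. It also gives equality in (15). Hence $(\Gamma v+E_\omega h^2)/\tau^2\to\Psi^{\rm opt}(t)$, which completes (a).

*Step 5: part (c).* The variable $P_t$ vanishes at $D=0$ and is not constant on $\{D>0\}$. The strict Cauchy–Schwarz inequality gives $\Lambda^{\rm opt}<\Lambda^{\rm mon}_t$.

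Suppose that $\mathrm{TPR}\to1$ and $\zeta/\tau\to\infty$. Then $(|B|-\zeta)/\tau\to\infty$ in probability on $\{B\ne0\}$. Therefore
$$\frac\kappa\tau\ge\frac{E[|B|(|B|-\zeta)_+]}\tau\to\infty,\qquad \frac{1-\kappa}\zeta=E\Big[B\,\frac{R-T}\zeta\Big]\to E|B| .$$
By (14) and (15), $E_\omega h^2/\tau^2\to\infty$. This contradicts $V=\tau^2$. ∎

The proof explains why the usual ordering is reversed. The $L_1$ bias on the true variables leaks into the null variables, and $E_\omega h^2$ measures the part of this leakage caused by bias along $\beta^*$. Up to a scale factor that does not affect the support, the hinge subtracts the constant $d_0$ from every positive eigenvalue, which makes this part as small as possible. For linear estimators, related corrections are negative ridge regularization (Kobak et al. 2020) and de-floored principal component regression (Zhao 2026).

## 4 Numerical examples

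### 4.1 Computation

As in Zou and Hastie (2005) and Hu and Yang (2026), problem (1) is an ordinary Lasso for the augmented data
$$X^*=\begin{pmatrix}X\\k(G)^{1/2}\end{pmatrix},\qquad y^*=\begin{pmatrix}y\\0\end{pmatrix}.$$
It can be solved by coordinate descent after one singular value decomposition. With $d_-$ at the lower edge of the positive spectrum, the hinge has two tuning parameters, as the SPPCSO does.

### 4.2 Gaussian designs

Let $X$ have independent $N(0,1/n)$ entries, with $n/p\to\delta<1$. Then $\omega\equiv1$ and $d_-=(\delta^{-1/2}-1)^2$. In the notation of (10), the Marchenko–Pastur equation reads $M=1-\chi/\delta$. So (11) gives $\ell=\delta-\chi$, and
$$\Lambda_t=\Lambda_t^{\rm mon}=\frac{(1-\alpha_t)^2}{\delta-\alpha_t^2},\qquad\Lambda^{\rm opt}=\frac{1-\delta}\delta .$$
The condition $\Psi^{\rm mon}(t)\le1$ becomes
$$\pi(1+t^2)+(1-\pi)E\eta_t(Z)^2\le\delta .\tag{17}$$
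Its largest solution gives the full-power endpoint of the Lasso trade-off curve of Su et al. (2017). Theorem 4 extends that bound to every monotone weight. For general weights, the condition $\Psi^{\rm opt}(t)\le1$ is
$$\pi(1+t^2)+(1-\pi)E\eta_t(Z)^2\le\delta+\frac{(\delta-\alpha_t)^2}{\delta(1-\alpha_t)^2}\,t^2(E|B|)^2 .\tag{18}$$

Table 2 lists the largest solutions of (17) and (18), with the false discovery proportion $\mathrm{FDP}=1-\pi/\alpha_t$. The entries are rounded values of these limiting formulas, not simulation results. The first row uses the dimension ratios and coefficient law of Hu and Yang's simulations, but with independent columns.

**Table 2.** Smallest FDP at full power

| $\delta$ | $\pi$ | Nonzero coefficients | Monotone: $t$ | Monotone: FDP | Hinge: $t$ | Hinge: FDP |
|---|---|---|---|---|---|---|
| 1/3 | 0.025 | proportional to Unif(2,3) | 3.51 | 1.7% | 4.19 | 0.11% |
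| 0.5 | 0.1 | equal magnitudes | 1.97 | 30% | 2.54 | 9.0% |
| 0.8 | 0.2 | equal magnitudes | 1.70 | 26% | 3.17 | 0.6% |

## 5 Conclusion

The ranking of shrinkage factors for linear estimation does not carry over to $L_1$-penalized estimation. Under (C1)–(C3), an undominated positive weight must have the form (9). This excludes the SPPCSO weight under the conditions of Corollary 1, and ridge shrinkage loses its optimality even without alignment. At full power with $p>n$, monotone shrinkage gains nothing over the Lasso, while a hinge on the leading components is strictly better and is optimal.

The results concern the fitted coefficients and their support. They do not limit thresholded, nonconvex or preconditioned procedures (Jia and Rohe 2015). They also do not cover a penalty built from a pilot fit on the same data, or designs with localized eigenvectors. The optimal parameters depend on the signal law and the noise level, and their data-driven choice remains to be analyzed.
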